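# Exact algorithms for min-sum $p$-clustering with given sizes in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact complexity of splitting $n$ points of a normed space of fixed dimension into $p$ sets of given sizes, so that the sum of the distances inside the sets is least. For $p=2$ we give a polynomial algorithm, valid for every norm and all sizes. For $p=3$ the problem is NP-hard, even for equal sizes under the maximum norm in dimension 4. Under the Euclidean norm, in contrast, it can be solved in quasi-polynomial time for every fixed $p$. The same holds under any norm when the ratio of the largest distance to the smallest is polynomially bounded.

*Keywords:* Exact algorithm; $p$-clustering; Size constraints; Max-bisection

## 1. Introduction

Let $V$ be a set of $n$ distinct points in $\mathbb R^d$, and let $l(x,y)=\|x-y\|$ for some norm. We are given positive integers $k_1,\dots,k_p$ with sum $n$. The *min-sum $p$-clustering problem* (MCP) asks for a partition of $V$ into sets of these sizes that minimizes the sum of $l(x,y)$ over the pairs lying in a common set.

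Guttman-Beck and Hassin [7] approximated MCP within a factor of 2 for fixed $p$ in any metric, and within 1.7 for two equal sets. We ask when their problem can be solved exactly, and prove the following for fixed $d$ and $p$.

- For $p=2$, MCP is polynomial under every norm (Theorem 4.3).
- For every $p\ge3$, MCP with equal sizes is NP-hard under the maximum norm in $\mathbb R^4$ (Theorem 5.2).
- For every $p$, Euclidean MCP can be solved in time $2^{O(\log^{d+5}n)}$, whatever the coordinates (Theorem 3.7).
- For every $p$ and every norm, MCP can be solved in time $2^{O(\log^4n\,\log(n\Delta))}$, where $\Delta$ is the ratio of the largest distance to the smallest (Theorem 3.3). Hence the hardness above cannot be strong unless NP has quasi-polynomial algorithms.

The exponents are large. We do not settle whether the Euclidean problem is polynomial for $p\ge3$.

In general metrics, min-sum 2-clustering is NP-hard [5]. This remains true for Euclidean points of unbounded dimension [1]. When the sizes are free, there are approximation schemes for fixed $p$ [4,8,10]. Karpinski, Lingas and Sledneu [9] solved the case $p=2$ with given sizes on the line and in tree metrics, and left open all dimensions above one. Theorem 4.3 answers their question for the maximization problems, including max-bisection. It also solves exactly the problem of choosing $m$ points of least average distance, for which Bender et al. [3] gave an approximation scheme under the $L_1$ norm.

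The analysis in [7] bounds the cost of a cluster by that of a star, using the triangle inequality. We keep the slack of this inequality. It acts as an attraction between points of the same cluster, and it is large for points that lie in nearly the same direction from the center. Single swaps give no guarantee on the cost [7], but swaps of whole blocks leave an optimal partition very little freedom. We also use several familiar devices: narrow cones [13], exhaustive and weighted sampling [2,5], minimum cuts [11], and the monotonicity of submodular minimizers [12].

We write $l(A,B)=\sum_{x\in A,y\in B}l(x,y)$ and $l(A)=l(A,A)/2$. Other functions of one or two points are extended to sets by summation. $B(z,R)$ is a closed ball. A *labeling* assigns labels from $\{1,\dots,p\}$ to points, with no restriction on sizes. To *guess* a quantity is to try all its values. Constants may depend on $d$ and $p$.

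Running times count arithmetic operations, comparisons and evaluations of the norm. In particular, sums of Euclidean distances are compared exactly. For rational points under the $L_1$ or maximum norm, all numbers have polynomial length, so the results also hold in the bit model.

## 2. Stars and exchanges

Given a center $z$, put $r_x=l(x,z)$, $e_x=(x-z)/r_x$ for $x\ne z$, and
$$K(x,y)=r_x+r_y-l(x,y).$$
This is twice the Gromov product. For every set $P$,
$$l(P)=|P|\,r(P)-\tfrac12K(P,P).\tag{1}$$
The first term is the star cost of [7]. For $A\subseteq P$ and $B\cap P=\emptyset$ we also have
$$l((P\setminus A)\cup B)-l(P)=l(B,P)-l(A,P)+l(A)+l(B)-l(A,B).\tag{2}$$

**Lemma 2.1.** *For $0<\varepsilon\le1$, a finite subset of a ball of radius $R$ can be split in polynomial time into at most $(5/\varepsilon)^d$ cells of diameter at most $\varepsilon R$.*

**Proof.** Choose a maximal subset whose points are more than $\varepsilon R/2$ apart, and assign every point to a nearest chosen one. By volume, at most $(1+4/\varepsilon)^d$ points are chosen. □

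Applying the lemma to the vectors $e_x$ splits the points other than $z$ into at most $(5/\varepsilon)^d$ classes. We call them *$\varepsilon$-cones*.

**Lemma 2.2.**

(a) $0\le K(x,y)\le2\min(r_x,r_y)$.

(b) *If $\|e_x-e_y\|\le\varepsilon$, then $K(x,y)\ge(2-\varepsilon)\min(r_x,r_y)$.*

(c) *For unit vectors $e$ and $t>0$, the ratio $K(z+te,y)/t$ is nonincreasing in $t$ and 1-Lipschitz in $e$.*

(d) *Under the Euclidean norm, with $\hat e_x=(1,e_x)\in\mathbb R^{d+1}$,*
$$\frac{r_xr_y}{r_x+r_y}\langle\hat e_x,\hat e_y\rangle\le K(x,y)\le\min(r_x,r_y)\langle\hat e_x,\hat e_y\rangle .$$

**Proof.** Part (a) is the triangle inequality. For (b), if $r_y\le r_x$ then $l(x,y)\le r_x-r_y+\varepsilon r_y$. The ratio in (c) equals $1-(\|z+te-y\|-\|z-y\|)/t$, and the norm is convex. For (d), we have
$$K(x,y)=\frac{2r_xr_y\langle\hat e_x,\hat e_y\rangle}{r_x+r_y+l(x,y)},$$
and the denominator lies between $2\max(r_x,r_y)$ and $2(r_x+r_y)$. □

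## 3. Clustering into $p$ sets

Let $p\ge 2$ and fix an optimal partition $O_1,\dots,O_p$. Put $U_a(x)=l(x,O_a)$ and $U_{ab}=U_a-U_b$. If $a\neq b$, and $A\subseteq O_a$ and $B\subseteq O_b$ have equal size, then (2) gives
$$U_{ab}(B)-U_{ab}(A)\ge2\big(l(A,B)-l(A)-l(B)\big).\tag{3}$$
For $a\ne b$ let $z_{ab}$ maximize $U_{ab}$ over $O_a$. Let $Z$ be the set of these points.

**Lemma 3.1.** *Let $A,B$ be as in (3), and suppose $U_{ab}(y)-U_{ab}(x)\le\tau$ for all $x\in A$, $y\in B$. Then there is a perfect matching between $A$ and $B$ of length $O(\tau\log n)$.*

**Proof.** Repeatedly match a closest remaining pair. Suppose that $k$ points remain on each side and that the closest pair has length $t$. It suffices to prove $t=O(\tau/k)$.

Let $\rho$ be the least radius of a ball that is centered at a remaining point and contains at least half of one side, say $A$. Put $k'=\lceil k/(2\cdot20^d)\rceil$. By Lemma 2.1 there is a set $A'$ of $k'$ remaining points of $A$ with diameter at most $\rho/4$. Take the center $z$ in $A'$.

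At least half of the remaining points of $B$ have $r_y\ge t'=\max(\rho,t)$. Choose $k'$ of them in one $\frac14$-cone, and call this set $B'$. By (1) and Lemma 2.2(b),
$$l(A',B')\ge k'r(B')-\tfrac14k'^2\rho,\qquad l(A')\le\tfrac18k'^2\rho,\qquad l(B')\le k'r(B')-\tfrac78k'^2t'.$$
Thus (3) gives $\tau k'\ge k'^2t'\ge k'^2t$. □

A *$\tau$-estimate on $W\subseteq V$* is a tuple of functions $\tilde U_a$ such that each $\tilde U_a-U_a$ is within $\tau$ of a constant on $W$.

**Lemma 3.2.** *Suppose we are given a $\tau$-estimate on $W$.*

(a) *By guessing $O(\log n)$ bits we can label $W$, correctly at every $x$ that is farther than $4\tau$ from $Z\setminus\{x\}$.*

(b) *For any fixed $\varepsilon>0$, by guessing $O(\log^4n)$ bits we can compute all values $l(x,O_a\cap W)$, $x\in V$, within $\varepsilon\tau$.*

**Proof.** Guess which labels occur in $W$, and use only those. For $a\ne b$ guess a point $y_{ab}$ maximizing $U_{ab}$ over $O_a\cap W$. Define the *type* of $x\in W$ as
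$$T(x)=\{a:\ \tilde U_{ab}(x)\le\tilde U_{ab}(y_{ab})+4\tau\text{ for all }b\ne a\}.$$
It contains the true label of $x$. If $a,b\in T(x)$ are distinct, then
$$U_{ab}(y_{ba})-8\tau\le U_{ab}(x)\le U_{ab}(y_{ab})+8\tau.\tag{4}$$
By (3), $U_{ab}(y_{ab})\le U_{ab}(y_{ba})$. So the interval in (4) has length at most $16\tau$.

(a) Suppose $x\in O_a$ and $T(x)$ contains some $b\ne a$. By (3) and (4),
$$2l(x,z_{ba})\le U_{ab}(z_{ba})-U_{ab}(x)\le U_{ab}(y_{ba})-U_{ab}(x)\le8\tau .$$
Hence it suffices to give each $x$ any label in $T(x)$.

(b) Guess how many points of each type have each true label. Take any partition $(P_a)$ of $W$ with these counts.

Fix $a$ and a type. Within this type, $O_a\setminus P_a$ and $P_a\setminus O_a$ have equal size. Split the second set by true label, and split the first into parts of the same sizes. By (4), Lemma 3.1 applies to each pair of parts with the bound $16\tau$. Taking all types together, we obtain a perfect matching between $(O_a\cap W)\setminus P_a$ and $P_a\setminus O_a$ of length $\Lambda=O(\tau\log n)$.

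If the matching is empty, then $P_a=O_a\cap W$. Otherwise draw a matched pair $(y,y')$ with probability $l(y,y')/\Lambda$. Then
$$l(x,O_a\cap W)=l(x,P_a)+\Lambda\,\mathbb E\,\frac{l(x,y)-l(x,y')}{l(y,y')}.$$
The fraction lies in $[-1,1]$. By Hoeffding's inequality, some sample of $O(\log^3n)$ pairs gives its expectation within $\varepsilon\tau/(2\Lambda)$ for all $x\in V$. Guess this sample, and guess $\Lambda$ within $\varepsilon\tau/2$. □

**Theorem 3.3.** *Under every norm, MCP can be solved in time $2^{O(\log^4n\,\log(n\Delta))}$.*

**Proof.** The zero functions are a $\tau$-estimate on $V$ for $\tau=n\operatorname{diam}V$. Use Lemma 3.2(b) to halve $\tau$ until $4\tau$ is less than the smallest distance. Then apply part (a). Return the cheapest feasible partition over all guesses. □

For the rest of this section the norm is Euclidean, and $\Gamma=30n$. We first show that each scale can be treated locally.

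**Lemma 3.4.** *Given $z$ and $R>0$, we can list $2^{O(\log^{d+4}n)}$ labelings of $V\cap B(z,R)$, one of which is correct at all points whose distance from $Z$ is at least $R/(2\Gamma)$. The running time obeys the same bound.*

**Proof.** Let $k$ be the least integer with $2^k>8n\Gamma$. For $0\le i\le k$ put
$$R_i=(8d)^{k-i}R,\qquad W_i=V\cap B(z,R_i),\qquad\tau_i=2^{-i}nR_i .$$
The zero functions are a $\tau_0$-estimate on $W_0$. Given a $\tau_i$-estimate on $W_i$, Lemma 3.2(b) yields $l(\cdot,O_a\cap W_i)$ within $\tau_{i+1}/2$. We need the same accuracy for $l(\cdot,O_a\setminus W_i)$ on $W_{i+1}$, up to a constant.

Write $x=z+R_{i+1}\xi$ with $\|\xi\|\le1$. For $y\notin W_i$ we have $l(x,y)=r_y\sqrt{1+q_y(\xi)}$, where $q_y$ is a quadratic polynomial. The absolute values of its coefficients sum to at most $3dR_{i+1}/r_y\le\frac12$. Keep the terms of the binomial series up to order $j$. This shows that $l(x,O_a\setminus W_i)-l(z,O_a\setminus W_i)$ is within $2^{-j}\cdot3dnR_{i+1}$ of a polynomial in $\xi$ of degree at most $2j$, with coefficients at most $3dnR_{i+1}$ in absolute value.

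Thus $j=O(\log n)$ suffices, and we guess $O(\log^dn)$ coefficients to $O(\log n)$ bits each. After $k$ rounds we have $4\tau_k<R/(2\Gamma)$, and we apply Lemma 3.2(a). □

There may be about $n$ different scales, so we cannot try all combinations of these lists. The next lemma lets us discard most of them.

Fix a center $z$ and a finite set $P\not\ni z$. For a labeling $s$ of $P$ and arbitrary numbers $c(x,a)$, define
$$E(s)=\sum_{x\in P}c(x,s(x))-\sum_{\{x,y\}:\,s(x)=s(y)}K(x,y),\qquad v(s)=\Big(\sum_{x:\,s(x)=a}\hat e_x\Big)_{a=1}^p .$$
Let $s$ and $s'$ differ exactly on the set $F$. Their *test sets* are the $O(n)$ sets of the forms
$$\{x\in F:s(x)=a,\ r_x\le t\}\quad\text{and}\quad\{x\in F:s'(x)=a,\ r_x\le t\}.$$
We say that $s'$ *refutes* $s$ if copying the labels of $s'$ into $s$ on some test set $D$ lowers $E$ by more than $r(D)/3$.

**Lemma 3.5.** *If $s\ne s'$ and $\|v(s)-v(s')\|\le1$, then one of the two labelings refutes the other.*

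**Proof.** Suppose that neither does. Let $\delta_x=\mathbf 1_{s(x)}-\mathbf 1_{s'(x)}$, where $\mathbf 1_a$ is the $a$th unit vector of $\mathbb R^p$. Exchange the labels of $s$ and $s'$ on a test set $D$, and add the two changes in $E$. The linear terms cancel, and we get
$$\sum_{x\in D,\ y\in F\setminus D}K(x,y)\langle\delta_x,\delta_y\rangle\ge-\tfrac23r(D).$$
Sum over $a$ and over both forms of test set, and integrate with respect to $dt/t^2$. The right side becomes $-\frac43|F|$.

On the left, consider a pair with $r_x\le r_y$. The test sets of the first form give it weight $1/r_x-1/r_y$ if $s(x)=s(y)$, and weight $1/r_x+1/r_y$ otherwise. The same holds for the second form and $s'$. There are two cases.

- The points share a label in $s$ or in $s'$. Then $\langle\delta_x,\delta_y\rangle>0$, and the total weight is at most $2/r_x$.
- They share a label in neither. Then $\langle\delta_x,\delta_y\rangle\le0$, and the total weight is $2(1/r_x+1/r_y)$.

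In both cases, by Lemma 2.2(d), the pair contributes at most $2\langle\hat e_x,\hat e_y\rangle\langle\delta_x,\delta_y\rangle$. Since $v(s)-v(s')=\sum_{x\in F}\delta_x\otimes\hat e_x$, and each summand has squared norm 4,
$$-\tfrac43|F|\le\|v(s)-v(s')\|^2-4|F| .$$
This contradicts $|F|\ge1$. □

For $z\in Z$, the *critical radii* of $z$ are its distances to the points of $Z$, including 0, and its distances to the $2^i$th nearest point of $O_a$, for all $a$ and all $i\ge0$ with $2^i\le k_a$. There are $O(\log n)$ of them.

**Lemma 3.6.** *Suppose we are given $z\in Z$ and consecutive critical radii $R'<R''$, where $R''=\infty$ if $R'$ is the last one. In time $2^{O(\log^{d+4}n)}$ we can list labelings of $A=\{x\in V:2R'<r_x<R''/2\}$ that include the true one.*

**Proof.** Every $x\in A$ has distance at least $r_x/2$ from $Z$. Guess the numbers $n_a=|O_a\cap B(z,R')|$. No critical radius lies strictly between $R'$ and $R''$, so $|O_a\cap A|\le n_a$. Also guess vectors $b_a$ within $1/\Gamma$ of $\sum\hat e_y$, the sum being over $y\in O_a$ with $r_y\ge R''/2$.

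Process $A$ in order of nonincreasing radius. Let $P$ be the current prefix and $\rho$ its least radius. Its *inner rim* consists of its points with $r_x\le\Gamma\rho$, and its *outer rim* of those with $r_x\ge R''/\Gamma$. Define $E$ on $P$ by
$$c(x,a)=r_x\big(k_a-\langle b_a,\hat e_x\rangle\big).$$

We claim that the true labeling $s$ of $P$ is not refuted by any $s'$ that agrees with it on both rims and uses each label $a$ at most $n_a$ times.

By (1), the cost of a feasible labeling $\sigma$ of $V$ is, up to a constant,
$$G(\sigma)=\sum_{x\in V}k_{\sigma(x)}r_x-\sum_{\{x,y\}:\,\sigma(x)=\sigma(y)}K(x,y).$$
Copy $s'$ into the optimal partition on a test set $D$. Label $a$ now has a surplus of at most $n_a$. We can therefore restore the sizes by relabeling at most $|D|$ points of $B(z,R')$, and each of these changes $G$ by at most $3nR'$. As $D$ avoids the rims, optimality implies that the copying lowered $G$ by at most $3n\,r(D)/\Gamma$.

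Now compare the changes in $G$ and $E$. Let $x\in D$ and $y\in V\setminus P$. If $r_y\le\rho$, then $K(x,y)\le2r_x/\Gamma$. Otherwise $r_y\ge R''/2$, and by Lemma 2.2(d), $K(x,y)$ is within $4r_x/\Gamma$ of $r_x\langle\hat e_x,\hat e_y\rangle$. Including the error in the $b_a$, the two changes differ by at most $(4n+3)r(D)/\Gamma$. So $E$ falls by at most $10n\,r(D)/\Gamma=r(D)/3$. This proves the claim.

We maintain a list of labelings of $P$. When a point is added, extend each labeling in all $p$ ways, and then prune as follows.

1. Delete those that use some label $a$ more than $n_a$ times.
2. Delete those whose restriction to the inner rim does not occur in the list of Lemma 3.4 for radius $\Gamma\rho$. If $R''$ is finite, do the same for the outer rim and radius $R''$.
3. While two labelings agree on both rims and have vectors $v$ within distance 1, delete one that is refuted by the other.

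Step 3 is possible by Lemma 3.5. The true labeling survives every step. Each labeling of the rims is shared by only $n^{O(1)}$ survivors, because their vectors $v$ have norm at most $2n$ and are more than 1 apart. □

**Theorem 3.7.** *Under the Euclidean norm, MCP can be solved in time $2^{O(\log^{d+5}n)}$.*

**Proof.** Guess $Z$, its labels and its critical radii. Let $x\notin Z$, and let $z$ be a nearest point of $Z$. If $l(x,z)\in[R/2,2R]$ for a positive critical radius $R$ of $z$, then $x$ is covered by Lemma 3.4 applied to $B(z,2R)$. Otherwise $x$ lies in one of the sets of Lemma 3.6.

Thus every point is covered by a known one of $O(\log n)$ lists. Try all ways of choosing one labeling from each list, and return the cheapest feasible partition. □

## 4. Clustering into 2 sets

The norm is again arbitrary. We solve a more general *selection problem*: given a set $W$ of $N$ points, an integer $m$ and a function $h:W\to\mathbb R$, minimize $h(S)+l(S)$ over the $m$-subsets $S$ of $W$. Since
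$$l(W\setminus S)=l(W)-l(S,W)+l(S),\tag{5}$$
MCP with $p=2$ is the case $h(x)=-l(x,W)/2$.

Let $J=5^d$. For a center $z$, let $Q_1,\dots,Q_J$ be the 1-cones. We use functions of the form $g(X)=c(X)-\frac12K(X,X)$. For $A\subseteq X$ and $B\cap X=\emptyset$,
$$\begin{aligned}g(X\setminus A)-g(X)&=-c(A)+K(A,X)-\tfrac12K(A,A),\\ g(X\cup B)-g(X)&=c(B)-K(B,X)-\tfrac12K(B,B).\end{aligned}\tag{6}$$
Making both changes alters $g$ by the sum of these two quantities plus $K(A,B)$.

Recall that a quadratic set function with nonpositive coefficients on all pairs is submodular, and that it can be minimized by one minimum cut computation [11].

**Lemma 4.1.** *Let all points of $P$ have $r_x\ge R>0$. Suppose that an unknown set $S_0\subseteq P$ satisfies*
$$g(X)\ge g(S_0)-wR\,|X\triangle S_0|$$
*whenever $X\subseteq S_0$ or $S_0\subseteq X\subseteq P$. Given $w$, and numbers $b_i$ within $w$ of $|S_0\cap Q_i|$, we can compute in polynomial time sets $S^-\subseteq S_0\subseteq S^+\subseteq P$, each differing from $S_0$ in at most $8Jw$ points.*

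**Proof.** Put $G(X)=g(X)+\frac R2\sum_i(|X\cap Q_i|-b_i)^2$. By Lemma 2.2(a,b), its pair coefficients are nonpositive. If $X$ is as in the statement and $t=|X\triangle S_0|$, then
$$G(X)-G(S_0)\ge-2wRt+Rt^2/(2J).\tag{7}$$

Let $S^+$ minimize $G^+(X)=G(X)-2wR|X|$. By (7), every proper subset of $S_0$ has a larger value of $G^+$ than $S_0$. If $S_0\not\subseteq S^+$, submodularity gives
$$G^+(S^+\cup S_0)\le G^+(S^+)+G^+(S_0)-G^+(S^+\cap S_0)<G^+(S^+),$$
which is impossible. So $S_0\subseteq S^+$. Now $G^+(S^+)\le G^+(S_0)$ and (7) give $|S^+\setminus S_0|\le8Jw$.

The same argument, with unions and intersections exchanged, applies to a minimizer $S^-$ of $G(X)+2wR|X|$. □

Fix an optimal set $S$. Given $\gamma>0$, call a set *good* if it is contained in $S$ or in $W\setminus S$, and makes up at least a fraction $\gamma$ of that side.

**Lemma 4.2.** *There are constants $\gamma>0$ and $m_0$ such that, if $\min(m,N-m)\ge m_0$, we can list in polynomial time a constant number of sets, one of which is good.*

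**Proof.** Put
$$L=1600J,\qquad\delta=\tfrac12(5L)^{-d},\qquad\alpha=\delta/(10^4J^3).$$
We take $m_0$ large enough and $\gamma$ small enough in terms of these. Each step below lists a constant number of sets and makes a guess from a constant number of options. After each step we may assume that no set listed so far is good. A branch on which a step cannot be carried out is abandoned.

Let $U(x)=h(x)+l(x,S)$. By (2) for single points, there is a $\lambda$ with $U\le\lambda$ on $S$ and $U\ge\lambda$ outside $S$. By (5), $W\setminus S$ is optimal for the selection problem with function $-h-l(\cdot,W)$, and passing to that problem replaces $U$ by $-U$. So we may start with $m\le N/2$.

*Step 1: A center.* Let $R_0>0$ be the least radius of a ball that is centered in $W$ and contains more than $N/2$ points. Put $\rho=R_0/L$. This ball contains a set of at least $\delta N$ points with diameter at most $\rho$. Split that set into at most $n_1=(5/\alpha)^d$ cells of diameter at most $\alpha\rho$.

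Let $q=\lceil\delta N/(8n_1)\rceil$. In every cell with more than $2q$ points, sort the points by $h$. List the set of the first $q$ and the set of the last $q$, and put the other points into a set $T$. Then $|T|\ge\delta N/2$.

As the listed sets are not good, in each such cell the first $q$ points include one outside $S$, and the last $q$ include one in $S$. Since $l(\cdot,S)$ is $m$-Lipschitz, we have $|U-\lambda|\le\alpha m\rho$ on $T$.

Guess whether more than half of $T$ lies in $S$. If so, pass to the complement. This does not decrease $m$, so the last bound remains valid. Now $|T\setminus S|\ge\delta m/4$.

Choose the center $z\in T$, and put
$$k=\lceil\alpha m\rceil\le2\alpha m,\qquad j=Jk,\qquad c(x)=h(x)-h(z)+mr_x,$$
$$u(x)=U(x)-U(z)=c(x)-K(x,S).$$
By (1), $S$ minimizes $g$ among the $m$-subsets. We have $u\le2k\rho$ on $T$, and
$$u(x)<-k\rho\ \Longrightarrow\ x\in S.\tag{8}$$
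Any $A\subseteq S$ with $|A|\le42Jj$ can be exchanged for a subset of $T\setminus S$, because $42Jj\le\delta m/4$. By (6),
$$g(S\setminus A)-g(S)=-u(A)-\tfrac12K(A,A)\ge-2\rho|A|(k+|A|).\tag{9}$$

*Step 2: Two consequences of (9).* Put $\theta_x=c(x)/r_x$ and $\varphi(t,e)=K(z+te,S)/t$. Then $u(x)=r_x(\theta_x-\varphi(r_x,e_x))$. By Lemma 2.2, $\varphi$ takes values in $[0,2m]$, is nonincreasing in $t$, and is $m$-Lipschitz in $e$.

Let $t\ge16\rho$. We claim that each of the following inequalities fails for fewer than $j$ of the points $x\in S$ with $r_x\ge t$:
$$u(x)\le-kt/4,\tag{10}$$
$$\theta_x\le\varphi(t,e_x)-k/4.\tag{11}$$

Otherwise some set $A$ of $k$ failing points lies in one 1-cone. By (9),
$$u(A)+\tfrac12K(A,A)\le k^2t/4 .$$
Since $K(A,A)\ge k^2t$, some point of $A$ satisfies (10). For (11), write
$$r_x\big(\varphi(t,e_x)-\theta_x\big)=-u(x)+\sum_{y\in S}\Big[\frac{r_x}tK(z+te_x,y)-K(x,y)\Big].$$
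Every bracket is nonnegative by Lemma 2.2(c). For $x,y\in A$ the bracket is also at least $r_x-K(x,y)$, and hence at least half of this. Summing over $x\in A$ gives at least
$$-u(A)+\tfrac12k\,r(A)-\tfrac12K(A,A)\ge\tfrac14k\,r(A).$$
So some point of $A$ satisfies (11). This proves the claim.

*Step 3: A radius $R\ge R_0$.* Guess which of two cases holds.

- *Case I.* Fewer than $42Jj$ points of $S$ have $r_x\ge R_0$. Take $R=R_0$.
- *Case II.* At least $42Jj$ do. We will find $R\ge R_0$ such that
$$41Jj\le|\{x\in S:r_x\ge R\}|<41Jj+2j.\tag{12}$$

In Case II let $\kappa=k/12$. Consider the pairs formed by an $(\alpha/12)$-cone and a multiple $s$ of $\kappa$ in $[-2\kappa,2m]$. Their number is at most a constant $n_2$. For each pair, take the points $y\in W$ of the cone with $r_y\ge R_0$ and $\theta_y\le s$. List the set of the $\lceil j/n_2\rceil$ among them that are nearest to $z$, if there are that many.

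For the analysis, rank $S$ by nonincreasing radius, and let $t$ be the radius at rank $41Jj+2j$. At least $j$ of the points of ranks $41Jj+1,\dots,41Jj+2j$ satisfy (11). For each such $x$ there is a value $s$ with
$$\theta_x\le s\le\varphi(t,e_x)-2\kappa .$$
Some pair serves at least $\lceil j/n_2\rceil$ of these points. Guess it, let $X$ be its listed set, and let $R$ be the largest radius in $X$. Then $R$ is at most the radius at rank $41Jj+1$, which gives the lower bound in (12).

Suppose that $R\le t$. Then every $y\in X$ has $\theta_y\le s\le\varphi(r_y,e_y)-\kappa$, so $u(y)\le-\kappa R_0<-k\rho$. By (8), $X$ would be good. Hence $R>t$, which gives the upper bound in (12).

In both cases let $Y_0=\{x\in W:r_x\ge R\}$ and $S'=S\cap Y_0$. Then $|S'|<42Jj$.

*Step 4: Most of $S$ lies much nearer to $z$.* Put $t_1=\max(16\rho,\alpha R)$, and note that $t_1\le R/(100J)$. Call a point $x\in S\cap B(z,R)$ *deep* if $u(x)\le-kt_1/4$.

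Split $W\cap B(z,R)$ into at most a constant number $n_3$ of cells of diameter at most $\alpha^2R/8$. In each cell with enough points, list the set of the $\lceil j/n_3\rceil$ points with least $h$. If there were $j$ deep points, some cell would contain $\lceil j/n_3\rceil$ of them. Every listed point $y$ of that cell would then satisfy
$$u(y)\le-kt_1/4+m\alpha^2R/8\le-kt_1/8<-k\rho ,$$
and the listed set would be good. So there are fewer than $j$ deep points.

By (10), fewer than $2j$ points of $S$ have $t_1\le r_x<R$. Also, the set $I$ of points of $S$ that have $r_x<t_1$ and are not deep has size at least $m-42Jj-3j\ge m/2$.

Put $w=3mt_1/R+4j$. For $A\subseteq S'$, and for $B\subseteq Y_0\setminus S$ with $|B|\le m/2$, we claim that
$$g(S'\setminus A)\ge g(S')-wR|A|,\qquad g(S'\cup B)\ge g(S')-wR|B|.\tag{13}$$

The first inequality follows from (6) and (9), because $2\rho(k+|A|)\le mt_1$ and $K(x,S\setminus S')\le2mt_1+4jR$ for every $x$.

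For the second, exchange $B$ with a subset of $I$ of the same size. Optimality and (6) give
$$g(S\cup B)-g(S)\ge-|B|\big(kt_1/4+2t_1|B|\big)\ge-wR|B| .$$
By (6), replacing $S$ by $S'$ can only increase the left side.

*Step 5: Discarding outer points.* Start with $Y=Y_0$. We maintain $S'\subseteq Y$. While $|Y|\ge\lfloor m/2\rfloor$, let $P$ consist of the $\lfloor m/2\rfloor$ points of $Y$ farthest from $z$, and let $R_P\ge R$ be their least radius.

For every $x$ we have $K(x,S'\setminus P)\le84JjR_P$. By (6) and (13), Lemma 4.1 applies to $S_0=S\cap P$, with radius $R_P$, parameter $w+84Jj$, and all $b_i=0$. It gives a set $S^+\supseteq S\cap P$ with
$$|S^+|\le42Jj+8J(w+84Jj)\le0.24m+700J^3k<\lfloor m/2\rfloor .$$
Delete $P\setminus S^+$ from $Y$. This loop makes no guesses, and it ends after at most $N$ rounds with $|Y|<m/2$.

*Step 6: A good set.* In Case I, the minimality of $R_0$ gives $|Y_0|\ge N/2$. So $Y_0\setminus Y$ has at least $(N-m)/2$ points, none of them in $S$. We list this set, and it is good.

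In Case II, by (12) and Step 4, fewer than $41Jj+4j\le42Jj$ points of $S$ have $r_x\ge t_1$. Hence $t_1>R_0$. It follows that $t_1=\alpha R$ and $w\le5j$. Guess each $|S'\cap Q_i|$ to within $j$, and apply Lemma 4.1 to $S'\subseteq Y$ with parameter $5j$. We obtain $S^-\subseteq S$ with $|S^-|\ge41Jj-40Jj\ge\alpha m$. We list this set, and it is good. □

```
Select(W, h, m)
  if min(m, |W| - m) < m0 then return the best m-subset by enumeration
  for every set X listed by Lemma 4.2
     if γm ≤ |X| ≤ m
        then record X ∪ Select(W \ X, h + l(·, X), m - |X|)
     if γ(|W| - m) ≤ |X| ≤ |W| - m
        then record Select(W \ X, h, m)
  return the cheapest recorded set
```

Fig. 1. Procedure Select.

**Theorem 4.3.** *Under every norm on $\mathbb R^d$, procedure Select (Fig. 1) solves the selection problem in time $N^{O(1)}$, with an exponent depending only on $d$. In particular, MCP with $p=2$ is polynomial for all given sizes.*

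**Proof.** Every recorded set is feasible. By Lemma 4.2 and induction, one of them is optimal. Each call makes a constant number of recursive calls, and in each of these the product $m(|W|-m)$ is multiplied by at most $1-\gamma$. The recursion therefore has depth $O(\log N)$ and polynomial size. □

## 5. Clustering into 3 equal-sized sets

Lemma 3.5 says that two competing Euclidean labelings must have different effects on the points much nearer to the center. Under the $L_1$ norm, with three labels, these effects can cancel exactly. This leaves room for an independent binary choice at each of many scales.

We reduce from unweighted max-cut, which is NP-hard [6]. Let $H$ be a simple graph with $\nu\ge2$ vertices, and number its edges $1,2,\dots$.

For each vertex create six groups of points. Each group has an ordered pair of *allowed* labels:

| Group | $G_0$ | $G_1$ | $G_2$ | $G_3$ | $G_4$ | $G_5$ |
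|---|---|---|---|---|---|---|
| Size | $\nu$ | $2\nu$ | $5\nu$ | $\nu$ | $2\nu$ | $5\nu$ |
| Labels | (1,2) | (1,3) | (2,3) | (2,1) | (3,1) | (3,2) |

There are $N=16\nu^2$ points in all. For each edge at a vertex, reserve a separate point of its $G_0$ and a separate point of its $G_3$ as *ports*. Each of these groups retains a point that is not a port.

We place the points in the positive quadrant of the $L_1$ plane. Form a sequence of coordinates by taking the vertices in turn and writing down, for each vertex:

1. the first coordinates of $G_0,G_1,G_2,G_3$, in this order;
2. the second coordinates of the non-ports of $G_3,G_4,G_5$, in this order;
3. the first coordinates of $G_4,G_5$, and the second coordinates of the non-ports of $G_0,G_1,G_2$.

Assign to this sequence decreasing consecutive powers of $N^4$, ending with $N^4$ itself.

It remains to set the second coordinates of the ports. If edge $i$ joins $v$ and $v'$, its port in $G_0$ of $v$ and its port in $G_3$ of $v'$ get $2i$. Its other two ports get $2i-1$.

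Take the origin as center. Then $r_x=x_1+x_2$ and $K(x,y)=2\min(x_1,y_1)+2\min(x_2,y_2)$. Let $\mu_x\in\mathbb R^3$ have entries $\frac12$ at the allowed labels of $x$ and 0 at the third label. Put
$$c_a(x)=\begin{cases}\sum_yK(x,y)\mu_y(a)&\text{if }a\text{ is allowed for }x,\\5Nr_x&\text{otherwise.}\end{cases}$$
Finally, let $(m_1,m_2,m_3)=(3\nu^2,6\nu^2,7\nu^2)$ and $h_a(x)=c_a(x)-m_ar_x$.

**Lemma 5.1.** *A partition of these points into sets $P_a$ of sizes $m_a$ that minimizes $\sum_a\big(h_a(P_a)+l(P_a)\big)$ yields a maximum cut of $H$.*

**Proof.** By (1), on partitions of these sizes the objective equals
$$g=\sum_a\big(c_a(P_a)-\tfrac12K(P_a,P_a)\big).$$
We find the minimizers of $g$ over all labelings, and then check that they have the required sizes.

Moving $x$ from its third label to an allowed one changes $g$ by at most $(N-5N+2N)r_x<0$. So a minimizer uses only allowed labels. For $x$ with allowed pair $(a,b)$, put $\delta_x=\mathbf 1_a-\mathbf 1_b$. Let $\sigma_x=1$ if $x$ has label $a$, and $\sigma_x=-1$ if it has label $b$. The unit vector of its label is $\mu_x+\sigma_x\delta_x/2$. Substituting this gives $g=\text{const}-\Psi/4$, where
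$$\Psi=\sum_{i=1}^2\sum_{x,y}\min(x_i,y_i)\,\sigma_x\sigma_y\langle\delta_x,\delta_y\rangle .$$

A coordinate $x_i$ of the sequence occurs in $\Psi$ with coefficient $2+2\sigma_x\langle\delta_x,F\rangle$. Here $F$ is the sum of $\sigma_y\delta_y$ over the points $y$ whose $i$th coordinate comes earlier. These coefficients are integers of absolute value at most $4N$. The remaining terms, in which the minimum is the second coordinate of a port, total at most $N^3$ in absolute value. Hence a maximizer of $\Psi$ maximizes the sequence of coefficients lexicographically.

Suppose that both running sums $F$ are zero when a vertex $v$ is reached. Its first point may have either sign, say $\sigma_v$. We show that every other point of $v$ is forced to take this sign when it first appears. It suffices to check that $\sigma_v\langle\delta_x,F\rangle>0$ if all earlier points of $v$ have sign $\sigma_v$.

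This quantity increases within a group. At the start of $G_1$, $G_2$ and $G_3$ in item 1, it equals
$$\nu,\qquad-\nu+2\nu,\qquad-2\nu-2\nu+5\nu .$$
At the start of $G_4$ and $G_5$ in item 2, it equals $t$ and $-t+2\nu$, where $t\in[1,\nu]$ is the number of non-ports in $G_3$. All these values are positive.

The resulting coefficients do not depend on $\sigma_v$. Opposite groups cancel, and so do the ports, so both running sums return to zero after $v$. By induction, the lexicographic maximizers are exactly the choices of one sign for each vertex. All of them have sizes $m_1,m_2,m_3$.

For such a choice the sum of $\sigma_y\delta_y$ over the non-ports is zero. The remaining terms of $\Psi$ therefore equal
$$\int_0^\infty\Big\|\sum_{\text{ports }x:\ x_2\ge t}\sigma_x\delta_x\Big\|_2^2\,dt=\sum_{\{v,v'\}\in E(H)}2(\sigma_v-\sigma_{v'})^2 .$$
This is eight times the size of the cut defined by the signs. □

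**Theorem 5.2.** *For every fixed $p\ge3$, MCP with equal sizes is NP-hard for integer points in $\mathbb R^4$ under the maximum norm.*

**Proof.** We realize the costs $h_a$ as distances. Let $M=N^3$ and $M_a=M-m_a$. Define $t_1(x)$ and $t_2(x)$ by
$$(M_1+M_3)t_1=h_1-h_3,\qquad M_2t_2+M_3t_1=h_2-h_3 .$$
Map each point $x$ to $(x_1+x_2,\ x_1-x_2,\ t_1(x),\ t_2(x))$.

Since $|h_a(x)|\le5Nr_x$, we have $|t_i(x)|\le40Nr_x/M\le r_x/8$. The larger coordinates of distinct points are distinct powers of $N^4$, so $\|x-y\|_1\ge\max(r_x,r_y)/4$. Hence the maximum-norm distance between the images of $x$ and $y$ is exactly $\|x-y\|_1$.

Let $R$ bound the absolute values of all these coordinates, and let $D=100M^2R$. Add three *anchors*, consisting of $M_1$, $M_2$ and $M_3$ coincident points at
$$(0,0,-D,0),\qquad(0,0,0,-D),\qquad(0,0,D,0).$$
Ask for three sets of size $M$.

We first show that an optimal partition splits no anchor. Regard the three anchors and the set of original points as four sites. Let $n_{is}$ be the number of points of site $s$ in cluster $i$. The number of pairs that lie in a common cluster but in different sites is $(3M^2-\sum n_{is}^2)/2$.

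If no anchor is split, the anchors lie in different clusters and $\sum n_{is}^2\ge\sum M_a^2$. There are then at most $MN$ such pairs, each of length at most $D+R$, and all other pairs cost at most $2N^2R$ in total. If an anchor is split, then
$$\sum n_{is}^2\le\sum M_a^2-2(M-N-1)+N^2<\sum M_a^2 .$$
There is then at least one more such pair, and each has length at least $D-R$. By the choice of $D$, this costs more.

Thus the cluster of anchor $a$ contains exactly $m_a$ original points. An original point $x$ in this cluster has total distance to the anchor equal to $M_aD$ plus $M_1t_1(x)$, $M_2t_2(x)$ or $-M_3t_1(x)$, for $a=1,2,3$ respectively. The last term is $h_a(x)-h_3(x)-M_3t_1(x)$ in each case. So the cost equals the objective of Lemma 5.1 plus a constant.

For $p>3$, add $p-3$ groups of $M$ coincident points, so far from one another and from the rest that each must form its own cluster.

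Finally, let $n=pM$. Scale the coordinates to integers, multiply them by $3n^3$, and move coincident points to distinct integer positions within distance $n$. Different costs were at least $3n^3$ apart, and each changes by at most $n^3$. Hence an optimal partition of the new instance is optimal for the old one. All coordinates have polynomial length. □
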